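# The bit complexity of Byzantine-robust weakly convex learning over non-IID data with many workers in high dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Byzantine-robustness; Communication complexity; Distributed learning; Weak convexity; Non-IID

## Abstract

How many bits must workers upload to train a *non-convex* model over *non-IID* data when some of them are *Byzantine*? We study this question in the setting of the compressed robust stochastic model aggregation method (C-RSA): the local costs on $\mathbb R^d$ are $\rho$-weakly convex, with gradients bounded by $M$. Let the initial optimality gap be at most $\Delta\le M^2/\rho$, and let $\epsilon$ be the target gradient norm of the Moreau envelope of the average regular cost. For $R\ge4$ regular workers, small $\epsilon$ and $d\ge(M/\epsilon)^2\ln(M/\epsilon)$, we prove that every protocol must upload
$$\Omega\Big(d\cdot\frac{\rho\Delta}{\epsilon^2}\cdot\min\Big\{R,\frac{M^2}{\epsilon^2}\Big\}\Big)$$
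bits. The bound allows arbitrary encoding, interaction and local computation, as well as free downloading. When $R\ge M^2/\epsilon^2$, a sign-based method matches it under Byzantine attacks, down to the order of the unavoidable error. Consequently, if $B$ of $K\ge8$ workers are Byzantine, $\sqrt K\le B\le K/2$, and $d$ exceeds a constant times $K\ln K$, then for every budget of $S$ bits the minimax squared error is of order $\min\{\rho\Delta,\ M\sqrt{\rho\Delta d/S}+M^2B^2/K^2\}$.

## 1. Introduction

In federated learning, a master node trains a model with the help of workers that keep their data. The data differ from worker to worker, the costs are usually non-convex, the links are slow, and some workers may be Byzantine and send arbitrary messages.

He, Zhu and Ling [1] treat these four difficulties together. Their method, C-RSA, sparsifies the messages of robust stochastic model aggregation [2]. Its analysis uses the Moreau envelope [3] and assumes only weak convexity and bounded gradients. The resulting bound improves as the messages get shorter. As explained in [1], this happens because the bound concerns a penalized cost whose coupling weakens with compression. The amount of communication needed for the original learning problem is therefore left undetermined.

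The effect of Byzantine attacks alone is well understood. Over non-IID data they cause an unavoidable error, whose order is attained by suitable aggregation rules [4,5]. For smooth costs, robust aggregation has been combined with compression and variance reduction [6,7]. The robustness coefficient of majority voting on signs is determined in [8]. These works do not bound from below the total number of bits that learning requires.

Existing lower bounds are of three kinds. The first counts gradient evaluations, of which order $\epsilon^{-4}$ are needed for stochastic non-convex problems [9] and for non-smooth weakly convex ones [10]. Such bounds do not apply to communication, since a worker can compute without transmitting.

The second kind covers compressed non-convex learning, but only for zero-respecting algorithms that use prescribed compressors [11,12]. Removing these two restrictions is raised as a problem in [13].

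The third kind is information-theoretic. For convex costs, it gives bounds proportional to $d\ln(1/\epsilon)$ [14,15] and, through mean estimation, to $d/\epsilon^2$ [16,17]. These bounds charge for a single convex problem. They leave open whether the many steps of non-convex training could share their communication.

We show that, in the worst case, they cannot. We make three contributions, stated here for $\rho\Delta\le M^2$.

- **Lower bound.** For small $\epsilon$, high dimension and $R\ge4$, the cost $d\min\{R,M^2/\epsilon^2\}$ of one mean estimation must be paid of order $\rho\Delta/\epsilon^2$ times (Theorem 2). This is our main result. With many workers, it raises the best bound known to us for unrestricted protocols from $d/\epsilon^2$ to $d/\epsilon^4$.
- **Matching method.** A simple Byzantine-robust method built from known tools uses $O(d\rho\Delta M^2/\epsilon^4)$ bits whenever $\epsilon$ exceeds a constant times $MB/K$ (Theorem 1).
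- **Minimax error.** For $K\ge8$, $\sqrt K\le B\le K/2$ and $d$ above a constant times $K\ln K$, we determine the minimax learning error at every communication budget, up to absolute constants (Theorem 3).

## 2. Problem statement

One master node communicates with $K=R+B$ workers. The set $\mathcal R$ of $R$ regular workers is unknown to it, and $\delta=B/K$ is the fraction of Byzantine workers. The problem is
$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\frac1R\sum_{k\in\mathcal R}f_k(x),\qquad f_k(x)=\mathbb E[f(x,\xi_k)],\tag{1}$$
where $\xi_k\sim\mathcal D_k$ and the distributions $\mathcal D_k$ may be unrelated. This is the problem of [1] divided by $R$, with the regularization term absorbed into the local costs.

To compare all possible methods, we count bits instead of prescribing a compression operator.

**Definition 1** (*Protocol*). A protocol with budget $S\ge1$ has $S$ steps. In each step, the master node may draw random numbers and send arbitrary messages to the workers at no cost. It then selects a worker, which uploads one bit. The bit of a regular worker is any measurable function of its local cost and samples, its own random numbers and the messages it has received. The Byzantine workers know all the costs and everything that has happened so far, and choose their bits arbitrarily. Finally, the master node outputs a point $x^{\rm out}$.

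This covers quantization, sparsification, error feedback and any number of local iterations. A worker that skips a transmission is charged one bit for saying so. Running C-RSA for $T$ iterations with $l$ retained coordinates is a protocol with budget $2KlT$.

## 3. Algorithm development

We first describe a method that will show the lower bound to be tight. We call it the polled sign method (PSM). Like C-RSA, it transmits $l$ signs at a time, with compression ratio $\gamma=l/d\le1$. It takes the signs in a fresh random basis and polls one worker per iteration. Encodings of this type are known from private and compressed mean estimation [18,19]. The use of public random directions to limit manipulation appears in [20].

Let $\mu=\mathbb E|\langle w,e\rangle|$, where $w$ is uniform on the unit sphere and $e$ is a fixed unit vector. Writing a standard Gaussian vector as its norm times $w$ gives $\sqrt{2/\pi}\le\mu\sqrt d$. Thus $\mu^2\ge1/(2d)$. We set $\operatorname{sign}(0)=1$ and $x^0=0$.

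---
**Algorithm 1** PSM at time $t$

MASTER NODE
1. Draw and announce a uniformly random worker and a uniformly random orthonormal system $w_1,\dots,w_l$.
2. Receive $s_1,\dots,s_l\in\{\pm1\}$ from this worker and broadcast them.
3. Update
$$x^{t+1}=x^t-\alpha p^t,\qquad p^t=\frac{M}{l\mu}\sum_{i=1}^ls_iw_i.\tag{2}$$

REGULAR WORKER
1. If polled, average $b$ independent stochastic gradients at $x^t$. Let $g$ be the projection of the average onto the ball of radius $M$.
2. If polled, draw $\chi\in\{\pm1\}$ with mean $\|g\|/M$, and transmit $s_i=\chi\operatorname{sign}\langle w_i,g\rangle$ for $i\le l$.
3. Apply (2) to the local copy of the model.

BYZANTINE WORKER
1. If polled, transmit arbitrary signs.
---

After $T$ iterations, the output is a uniformly chosen iterate among $x^0,\dots,x^{T-1}$. The budget is $S=lT$, and $B$ need not be known. If the draws in the first step come from a common random source revealed one iteration at a time, then the master node also broadcasts only $S$ bits.

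## 4. Theoretical analysis

### 4.1. Assumptions

**Assumption 1** (*Weak convexity*). For each $k\in\mathcal R$, the function $f_k+\frac\rho2\|\cdot\|^2$ is convex.

**Assumption 2** (*Bounded gradients*). At every $x$, the stochastic gradient $g_k$ of regular worker $k$ satisfies $\mathbb Eg_k\in\partial f_k(x)$ and $\mathbb E\|g_k\|^2\le M^2$.

**Assumption 3** (*Bounded initial gap*). $F(0)-\inf F\le\Delta$.

The first two assumptions are those of [1], written with subgradients. Assumption 2 holds for the exact subgradients of an $M$-Lipschitz cost.

### 4.2. Moreau envelope and learning error

Define
$$F_{1/(2\rho)}(x)=\min_{x'}\ F(x')+\rho\|x'-x\|^2,$$
and let $\hat x$ be the minimizer, called the proximal point of $x$. It is standard [3] that
$$\nabla F_{1/(2\rho)}(x)=2\rho(x-\hat x)\in\partial F(\hat x).\tag{3}$$

The *learning error* of a protocol is the supremum of $\mathbb E\|\nabla F_{1/(2\rho)}(x^{\rm out})\|^2$ over all instances satisfying Assumptions 1–3, all choices of the $B$ Byzantine workers and all attacks. The *minimax learning error* $\mathcal E(S)$ is its infimum over protocols with budget $S$. Both refer to the original cost (1).

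### 4.3. Convergence and learning error of PSM

**Theorem 1** (*Upper bound*). *Under Assumptions 1–3, PSM with $\alpha=\sqrt{\gamma\Delta/(2\rho M^2T)}$ and $S=lT$ satisfies, under any attack,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F_{1/(2\rho)}(x^t)\|^2\le12M\sqrt{\frac{\rho\Delta d}{S}}+32\delta^2M^2+\frac{8M^2}{b}.\tag{4}$$
*The last term can be dropped if the stochastic gradients have norm at most $M$ almost surely.*

The proof is in Appendix A. The batch size $b$ does not affect communication. Hence any accuracy $\epsilon\ge8\delta M$ is reached with $\lceil O(d\rho\Delta M^2/\epsilon^4)\rceil$ bits.

### 4.4. Communication lower bound for arbitrary protocols

**Theorem 2** (*Lower bound*). *There is an absolute constant $\kappa_1\in(0,1)$ with the following property. Suppose that $R\ge4$, $B\ge0$,*
$$0<\epsilon^2\le\kappa_1\min\{\rho\Delta,M^2\},\qquad d\ge\frac{M^2}{\epsilon^2}\ln\frac M\epsilon.$$
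*Then every protocol with learning error at most $\epsilon^2$ has budget*
$$S\ge\kappa_1\,d\cdot\frac{\min\{\rho\Delta,M^2\}}{\epsilon^2}\cdot\min\Big\{R,\frac{M^2}{\epsilon^2}\Big\}.\tag{5}$$
*This holds even if the Byzantine workers are identified in advance and every regular worker knows its cost exactly.*

The proof is in Appendix B. The difficulty is to charge for $N\asymp\rho\Delta/\epsilon^2$ mean estimation problems, each of dimension about $d$, in a model with only $d$ coordinates. Our instance solves them one after another in the same $d/2$ coordinates.

A crowd of workers holds noisy copies of $N$ codewords. Another worker holds random tables that turn each codeword into a short key. Two further workers can jointly recognize a correct key, but finding it by themselves is a large set intersection problem. A correct key releases the shared coordinates for the next codeword. We show that every nearly stationary point contains all $N$ keys, and that the keys cannot be obtained without learning a constant fraction of the information in the codewords.

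**Remark 1.** Let $\rho\Delta\le M^2$, $B\le K/2$ and $K\le M^2/\epsilon^2$. Under the conditions of Theorem 2, any method that uploads $\gamma d$ ternary values per worker and iteration, as C-RSA does, needs $T\ge\kappa_1\rho\Delta/(4\gamma\epsilon^2)$ iterations for (1). In this range, the bound on the upload per worker does not decrease with $K$. For smooth costs, by contrast, variance reduction lowers the leading term of the upload per worker by a factor $\sqrt K$ [21].

**Remark 2.** Up to constants, Theorem 2 also holds for infinitely differentiable costs, provided that no smoothness constant is imposed. Indeed, mollification preserves weak convexity and Lipschitz constants. If it changes $F$ by at most $a$ uniformly, then strong convexity shows that it moves each proximal point by at most $\sqrt{2a/\rho}$, and $a$ can be arbitrarily small.

### 4.5. Minimax learning error

**Theorem 3** (*Minimax learning error*). *There are absolute constants $\kappa_2,\kappa_3>0$ with the following property. Let $K\ge8$, $B\le K/2$, $\rho\Delta\le M^2$ and $d\ge\kappa_2K\ln K$. Define*
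$$\Psi(S)=\min\Big\{\rho\Delta,\ M\sqrt{\frac{\rho\Delta d}{S}}+\frac{B^2}{K^2}M^2\Big\}.$$
*If $B\ge\sqrt K$, then for every $S\ge1$,*
$$\kappa_3\Psi(S)\le\mathcal E(S)\le32\Psi(S).\tag{6}$$
*If $B<\sqrt K$, then (6) holds for every $S$ with $\Psi(S)\ge M^2/K$.*

The proof is in Appendix C. In this regime, limited communication and Byzantine attacks contribute separate terms. Compression does not amplify the attacks, and the Byzantine term does not depend on $d$. Above that term, Byzantine-robustness costs only a constant factor in bits.

## 5. Conclusion

For weakly convex costs with bounded gradients and $\rho\Delta\le M^2$, learning with many workers in high dimension takes $\Theta(d\rho\Delta M^2/\epsilon^4)$ uploaded bits, for small $\epsilon$ above the order of the Byzantine error. No encoding or local computation improves this order.

The bounds do not match when $R\ll M^2/\epsilon^2$ or when $\rho\Delta\gg M^2$, and the lower bound does not cover low dimensions. These cases remain unsettled here. The constants in the lower bound are very small and have not been optimized.

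## Appendix A. Proof of Theorem 1

**Proof.** Condition on the history before time $t$. Orthonormality gives $\|p^t\|^2=M^2/(l\mu^2)\le2M^2/\gamma$.

Suppose that regular worker $k$ is polled. Rotational symmetry gives $\mathbb E[w_i\operatorname{sign}\langle w_i,g\rangle\mid g]=\mu g/\|g\|$ for $g\ne0$. Hence $\mathbb E[p^t\mid g]=g$, which also holds for $g=0$. The vector $\mathbb Eg_k$ lies in the ball of radius $M$, and projection is nonexpansive. Therefore $\|\mathbb Eg-\mathbb Eg_k\|\le M/\sqrt b$. This bias is zero for almost surely bounded gradients.

Suppose that a Byzantine worker is polled. For every fixed unit vector $e$,
$$\mathbb E\langle p^t,e\rangle\le\frac M{l\mu}\sum_{i=1}^l\mathbb E|\langle w_i,e\rangle|=M.$$
Averaging over the polled worker, we obtain $\bar g\in\partial F(x^t)$ such that
$$\|\mathbb Ep^t-\bar g\|\le\zeta:=2\delta M+M/\sqrt b.\tag{A.1}$$

Put $r=\|x^t-\hat x^t\|$ and $G=2\rho r=\|\nabla F_{1/(2\rho)}(x^t)\|$. The function $F+\rho\|\cdot-x^t\|^2$ is $\rho$-strongly convex, so
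$$F(x^t)-F(\hat x^t)\ge\tfrac32\rho r^2.\tag{A.2}$$
With weak convexity, this yields $\langle\hat x^t-x^t,\bar g\rangle\le-\rho r^2$. Consequently,
$$\begin{aligned}\mathbb EF_{1/(2\rho)}(x^{t+1})&\le F(\hat x^t)+\rho\,\mathbb E\|\hat x^t-x^t+\alpha p^t\|^2\\&\le F_{1/(2\rho)}(x^t)-\tfrac\alpha2G^2+\alpha G\zeta+2\rho\alpha^2M^2/\gamma.\end{aligned}$$
Use $G\zeta\le G^2/4+\zeta^2$, take full expectations and sum over $t$. The left-hand side of (4) is then at most
$$\frac{4\Delta}{\alpha T}+\frac{8\rho\alpha M^2}{\gamma}+4\zeta^2.$$
Substituting $\alpha$ and $\gamma T=S/d$ proves (4). ∎

## Appendix B. Proof of Theorem 2

Information is measured in nats. We write KL for the Kullback–Leibler divergence and TV for the total variation distance. Besides elementary information theory, we use two published facts.

**Fact 1** [22, Theorem II.13]. An $n\times J$ matrix with independent standard Gaussian entries has operator norm above $\sqrt n+\sqrt J+t$ with probability at most $e^{-t^2/2}$.

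**Fact 2** (*Reverse hypercontractivity* [23], with exponents $0$ and $1-r^2$). Let $g,g'$ be independent standard Gaussian vectors, $A$ a Borel set and $0<r<1$. Then
$$\mathbb E\ln\mathbb P\big(rg+\sqrt{1-r^2}\,g'\in A\,\big|\,g\big)\ge\frac{\ln\mathbb P(g\in A)}{1-r^2}.$$

Chains of hidden directions are standard in oracle lower bounds [24], and communication lower bounds for discrete local search appear in [25]. Lemma 3 below adapts the cut-and-paste argument of [26]. Lemma 4 is a version, for arbitrary priors, of the mean estimation bound of [16]. Reverse hypercontractivity is used for other converse bounds in [27].

### B.1. The hard instance

**Parameters.** Let $L_0=10^7$ and
$$N=\Big\lfloor\frac{\min\{\rho\Delta,M^2\}}{400L_0^2\epsilon^2}\Big\rfloor,\qquad J=\Big\lfloor\min\Big\{\frac R4,\frac{M^2}{400L_0^2\epsilon^2}\Big\}\Big\rfloor.$$
For small enough $\kappa_1$, both are at least $1$. It suffices to prove
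$$S\ge10^{-9}dNJ.\tag{B.1}$$
The condition on $d$ implies $d/\ln d\ge M^2/(3\epsilon^2)$. Hence
$$d\ge10^{16},\qquad(N+J)\ln d\le10^{-15}d.\tag{B.2}$$
We may assume $S\le d^3$, since otherwise (B.1) holds. Set
$$n=\lceil d/2\rceil,\qquad\sigma=\sqrt J/300,\qquad W=2\cdot10^8S(S+1)\le d^7,\qquad m=\lceil8\ln W\rceil.$$

Fix a set $\mathcal C\subset\mathbb R^n$ of at least $e^{n/8}$ unit vectors with pairwise distances at least $1$. A maximal such subset of $\{\pm n^{-1/2}\}^n$ has this size, because by Hoeffding's inequality each chosen point excludes at most a fraction $e^{-n/8}$ of the cube. Likewise, fix unit vectors $e_1,\dots,e_W\in\mathbb R^m$ with pairwise distances at least $1$.

The model consists of $y\in\mathbb R^n$, $z_1,\dots,z_N\in\mathbb R^m$ and $u\in\mathbb R^N$. By (B.2), these use at most $d$ coordinates. The costs do not depend on the remaining ones.

**Random data.** Write $[W]=\{1,\dots,W\}$. For each $j\le N$, make the following independent draws.

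- Draw a codeword $c_j$ uniformly from $\mathcal C$.
- For $k\le J$, draw $\eta_{kj}\sim\mathcal N(0,\sigma^2I/n)$, and put $q_{kj}=c_j+\eta_{kj}$.
- Draw a uniformly random table $H_j:\mathcal C\to[W]$. The $j$-th *key* is $v_j=H_j(c_j)$.
- For $w\in[W]$, draw $O_{jw}\in\{1,2\}$ and $\beta_{jw}\in\{0,1\}$ uniformly.

Define
$$X_j^0=\{w:O_{jw}=1,\ \beta_{jw}=1\},\qquad Y_j^0=\{w:O_{jw}=2,\ \beta_{jw}=1\},$$
and let $X_j=X_j^0\cup\{v_j\}$, $Y_j=Y_j^0\cup\{v_j\}$. Thus $X_j\cap Y_j=\{v_j\}$.

Let $\mathcal G$ be the event that, for every map $j(\cdot):[J]\to[N]$, the matrix with columns $\eta_{k,j(k)}$ has operator norm at most $3\sigma=\sqrt J/100$. Fact 1 and (B.2) give $\mathbb P(\mathcal G)\ge1-N^Je^{-n/2}\ge0.99$. On $\mathcal G$, for all $y$ and all probability vectors $(\lambda_{kj})_{j\le N}$, $k\le J$,
$$\Big\|\frac1J\sum_{k,j}\lambda_{kj}\eta_{kj}\Big\|\le\frac1{100},\qquad\frac1J\sum_k\max_j\langle\eta_{kj},y\rangle^2\le\frac{\|y\|^2}{10^4}.\tag{B.3}$$
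The first inequality follows by averaging over maps $j(\cdot)$, and the second by choosing the maximizing map.

**Costs.** Let $h(y)=\|y\|^2/2$ for $\|y\|\le2$, and $h(y)=2\|y\|-2$ otherwise. Its gradient is the projection onto the ball of radius $2$. For $X\subset[W]$, define
$$\varphi_X(z)=1-\sum_{w\in X}(1-4\|z-e_w\|)_+^2.$$
Also let $a_j(u)=u_j-\sum_{i<j}u_i$. The components of the cost are
$$\begin{aligned}
P(x)&=400h(y)+\sum_j\big[10^4u_j+2(\|z_j\|-2)_+\big],\\
A(x)&=\max_{j\le N,\ c\in\mathcal C}\big[8a_j(u)+32\langle c,y\rangle+2\|z_j-e_{H_j(c)}\|\big],\\
L_X(x)&=2\cdot10^4\sum_j\big(\varphi_{X_j}(z_j)-u_j\big)_+,\\
L_Y(x)&=2\cdot10^4\sum_j\big(\varphi_{Y_j}(z_j)-u_j\big)_+,\\
G_k(x)&=400\max_{j\le N}\big[8a_j(u)-\langle q_{kj},y\rangle\big].
\end{aligned}$$
The *table holder* has $P+A$. The two *lock holders* have $L_X$ and $L_Y$. The $k$-th *crowd member* has $G_k$. The total cost is
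$$\Phi=P+A+L_X+L_Y+\frac1J\sum_{k=1}^JG_k.$$

### B.2. Nearly stationary points contain all the keys

**Lemma 1.** *On $\mathcal G$, each of $8(P+A)$, $8L_X$, $8L_Y$ and $8G_k$ is $L_0$-weakly convex and $L_0(\sqrt N+\sqrt J)$-Lipschitz. For the lock holders this is true for arbitrary sets. Moreover, $\Phi(0)-\inf\Phi\le L_0N$.*

**Proof.** The closed balls of radius $1/4$ around the $e_w$ are disjoint. Thus $\varphi_X$ takes values in $[0,1]$ and is $8$-Lipschitz.

The function $1-(1-4r)_+^2+16r^2$ equals $8r$ on $[0,1/4]$ and $1+16r^2$ afterwards, so it is convex and nondecreasing. It follows that $\varphi_X+16\|\cdot\|^2$ is locally convex, and hence convex. Taking maxima, and summing over disjoint blocks of variables, preserve the modulus of weak convexity. Therefore $L_X$ and $L_Y$ are $6.4\cdot10^5$-weakly convex. The other components are convex.

We have $\|\nabla a_j\|\le\sqrt N$ and $\|q_{kj}\|\le1+\sqrt J/100$. Thus the Lipschitz constants of $P+A$, of each lock and of $G_k$ are at most
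$$10010\sqrt N+834,\qquad2\cdot10^4\sqrt{65N},\qquad3200\sqrt N+400+4\sqrt J,$$
respectively.

Finally, $\Phi(0)=4\cdot10^4N+2$. For a lower bound, note that $10^4u_j+2\cdot10^4(\varphi_{X_j}-u_j)_+\ge10^4|u_j|$ and $h(y)\ge2\|y\|-2$. Taking $j=1$ in every maximum and using (B.3), we get
$$\Phi(x)\ge(10^4-3208)|u_1|+(800-404-32)\|y\|-800\ge-800.\qquad∎$$

**Lemma 2.** *On $\mathcal G$, if $\partial\Phi(x)$ contains a vector of norm at most $1$, then $z_j=e_{v_j}$ for all $j$.*

**Proof.** The sum and maximum rules of convex analysis apply to weakly convex functions. Decompose the given vector into subgradients of the components. The $j$-th term of $L_X$ contributes $2\cdot10^4\theta_j(\omega,-1)$ in the variables $(z_j,u_j)$, where $\omega\in\partial\varphi_{X_j}(z_j)$ and $\theta_j\in[0,1]$. Here $\theta_j=1$ if $\varphi_{X_j}(z_j)>u_j$, and $\theta_j=0$ if $\varphi_{X_j}(z_j)<u_j$. Define $\theta_j'$ in the same way for $L_Y$.

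*Step 1: $\|z_j\|\le2$ for all $j$.* Suppose that $\|z_j\|>2$. In the variable $z_j$, the locks contribute zero and $P$ contributes $2z_j/\|z_j\|$. The contribution of $A$ has nonnegative inner product with $z_j$. The total has norm at least $2$, a contradiction.

*Step 2: either $z_j=e_{v_j}$ and $u_j=0$, or $z_j\ne e_{v_j}$ and $u_j\in[0.9,1]$.* In the variable $u_j$, the function $A$ and the crowd together contribute at most $3208$ in absolute value. Hence $10^4|1-2(\theta_j+\theta_j')|\le3209$, and so $1/3<\theta_j+\theta_j'<2/3$. Neither multiplier equals $1$, and at least one is positive. With $r=\|z_j-e_{v_j}\|$, this gives
$$u_j=\max\{\varphi_{X_j}(z_j),\varphi_{Y_j}(z_j)\}=1-(1-4r)_+^2,$$
where we used $X_j\cap Y_j=\{v_j\}$.

The claim is clear if $r=0$ or $r\ge1/4$. If $0<r<1/4$, the locks contribute
$$16\cdot10^4(\theta_j+\theta_j')(1-4r)\,\frac{z_j-e_{v_j}}r\tag{B.4}$$
in the variable $z_j$. The other contributions have total norm at most $2$. Hence (B.4) has norm at most $3$, which forces $u_j\ge0.9$.

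Now suppose that the lemma fails, and let $i$ be the first index with $z_i\ne e_{v_i}$. Step 2 gives
$$a_i(u)\ge0.9,\qquad a_j(u)\le0.1\quad(j\ne i).\tag{B.5}$$

*Step 3: $\|y-c_i\|\le1/4$.* In the variable $y$, the crowd contributes $-400\bar q$, where $\bar q=\frac1J\sum_{k,j}\lambda_{kj}q_{kj}$ and $(\lambda_{kj})_j$ is a probability vector on the maximizers in $G_k$. The contribution of $A$ has norm at most $32$. Hence $\|\nabla h(y)-\bar q\|\le33/400$. By (B.3), $\|\bar q\|\le1.01$. Therefore $\|\nabla h(y)\|<2$, so $\nabla h(y)=y$ and $\|y\|<2$.

By (B.3) again, all but a fraction $4\cdot10^{-4}$ of the indices $k$ satisfy $\max_j|\langle\eta_{kj},y\rangle|\le1$. For these $k$ we have $|\langle q_{kj},y\rangle|\le3$ for all $j$. Since $8\cdot0.8>6$, (B.5) shows that $i$ is the only maximizer in $G_k$. Thus $\|\bar q-c_i\|\le0.01+8\cdot10^{-4}$, and the claim follows.

*Step 4: contradiction.* For $c\in\mathcal C\setminus\{c_i\}$, put $t=\|c-c_i\|\ge1$. Step 3 gives $\langle c_i-c,y\rangle\ge t^2/2-t/4\ge1/4$. Hence the first two terms in $A$ are together larger at $(i,c_i)$ than at any other pair, by at least $6.4$. The third term lies in $[0,6]$ by Step 1. So $(i,c_i)$ is the only maximizer, and $A$ contributes $2(z_i-e_{v_i})/\|z_i-e_{v_i}\|$ in the variable $z_i$.

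All other contributions in this variable have nonnegative inner product with $z_i-e_{v_i}$:

- For $P$, the convex function $(\|\cdot\|-2)_+$ is minimized at $e_{v_i}$.
- For the locks, if $\|z_i-e_{v_i}\|<1/4$, this follows from (B.4).
- Otherwise $u_i=1$. A lock then has a nonzero multiplier only if its function $\varphi$ equals $1$ at $z_i$, and there its gradient vanishes.

The total therefore has norm at least $2$, a contradiction. ∎

### B.3. Reduction to a communication problem

Give each of $P+A$, $L_X$ and $L_Y$ to $\lfloor R/4\rfloor$ regular workers, multiplied by $R/\lfloor R/4\rfloor$. Give each $G_k$ to $\lfloor R/(4J)\rfloor$ regular workers, multiplied by $R/(J\lfloor R/(4J)\rfloor)$. The remaining regular workers get the zero function. All multipliers are at most $8$, and the average cost is $\Phi$.

Let $s=10L_0\epsilon/\rho$, and replace each local cost $\phi$ by $(\rho s^2/L_0)\,\phi(\cdot/s)$. This multiplies subgradients by $10\epsilon$. By Lemma 1, on $\mathcal G$ the new costs are $\rho$-weakly convex, with Lipschitz constant at most $10\epsilon L_0(\sqrt N+\sqrt J)\le M$. The initial gap is at most $100L_0^2\epsilon^2N/\rho\le\Delta/4$. Thus Assumptions 1–3 hold with exact subgradients.

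Run the given protocol on this instance, with the Byzantine workers always sending zeros. Outside $\mathcal G$, a worker whose cost is not $M$-Lipschitz acts as if its cost were zero.

For every instance in $\mathcal G$, Markov's inequality gives $\|\nabla F_{1/(2\rho)}(x^{\rm out})\|\le10\epsilon$ with probability at least $0.99$. In that case, (3) shows that $\hat x^{\rm out}/s$ satisfies the hypothesis of Lemma 2 and lies within $1/(2L_0)$ of $x^{\rm out}/s$. Rounding each $z_j$-block of $x^{\rm out}/s$ to the nearest $e_w$ then recovers all the keys.

We can therefore fix all random numbers of the protocol so that, over the random instance, the decoded keys $\hat v_j$ are all correct with probability at least $0.98$. Let $\Pi\in\{0,1\}^S$ be the transcript of uploaded bits. The earlier bits determine who sends the next one. That bit is a function of the earlier bits and of the sender's data. Each $\hat v_j$ is a function of $\Pi$.

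Write $c=(c_1,\dots,c_N)$ and $Z=(H_j,X_j,Y_j)_{j\le N}$.

### B.4. Finding a key nearly reveals its codeword

**Lemma 3.** *For each $j$, there is a set $\mathcal L_j\subset\mathcal C$, determined by $(\Pi,Z)$, such that $|\mathcal L_j|\le(20(S+1))^4$ and $\mathbb P(c_j\in\mathcal L_j)\ge0.8$.*

**Proof.** Condition on $(H_i,X_i,Y_i)_{i\ne j}$ throughout, and drop the index $j$ from $H,v,O,\beta$. Let $\Theta$ collect all codewords and all vectors $q_{ki}$. Then $\Theta$, $H$ and $(O,\beta)$ are independent, and the last two keep their original distributions.

Let $\Pi^0$ be the transcript obtained when the lock holders use $X_j^0,Y_j^0$ in place of $X_j,Y_j$. For a string $\pi$ of length at most $S$, we also write $\pi$ for the event that $\Pi^0$ begins with $\pi$. This event is the intersection of an event about $\Theta$, an event about $H$ and an event about $(O,\beta)$. Hence
$$\Theta,\ H\ \text{and}\ (O,\beta)\ \text{remain independent given}\ \pi.\tag{B.6}$$

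Put $\tau=10^{-6}/S$ and $\nu=1/(100(S+1))$, so that $W=2/(\tau\nu)$. Define
$$E(\pi)=\{w:\mathbb P(v=w\mid\pi)>\tau\},$$
with $E(\pi)=\emptyset$ if $\mathbb P(\pi)=0$. Then $|E(\pi)|\le1/\tau$. Cut each of $\Pi$ and $\Pi^0$ at its first prefix $\pi$ with $v\in E(\pi)$, and leave it whole if there is none. Call the results $\bar\Pi$ and $\bar\Pi^0$.

*Step 1: the lists.* Call $\pi$ *rare* if $\mathbb P(\pi)<2^{-S}/200$. There are fewer than $2^{S+1}$ strings, so $\Pi^0$ has a rare prefix with probability at most $0.01$. Put $\mathcal L(\pi)=\emptyset$ for rare $\pi$, and otherwise
$$\mathcal L(\pi)=\{c'\in\mathcal C:\mathbb P(H(c')\in E(\pi)\mid\pi)>\nu\}.$$

Given a non-rare $\pi$, the table $H$ is uniform on a set of tables of density at least $\mathbb P(\pi)$. Subadditivity of entropy gives
$$\sum_{c'\in\mathcal C}\mathrm{KL}\big(\text{law of }H(c')\text{ given }\pi\ \big\|\ \text{uniform}\big)\le\ln\frac1{\mathbb P(\pi)}\le S+6.$$
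The uniform measure of $E(\pi)$ is at most $\nu/2$. By Pinsker's inequality, each member of $\mathcal L(\pi)$ contributes at least $\nu^2/2$ to this sum. Thus $|\mathcal L(\pi)|\le2(S+6)/\nu^2$. Let $\mathcal L_j$ be the union of $\mathcal L(\pi)$ over the $S+1$ prefixes of $\Pi$. It has the stated size.

Call a triple $(\Theta,H,\pi)$ *bad* in either of two cases:

1. $v\in E(\pi)$ and $c_j\notin\mathcal L(\pi)$;
2. $\pi$ has length $S$, $v\notin E(\pi)$ and $\hat v_j(\pi)=v$.

Given a non-rare $\pi$, the first case has probability at most $\nu$, because $c_j$ and $H$ are independent by (B.6). Given a full transcript $\pi$, the second has probability at most $\tau$. Therefore
$$\mathbb P\big((\Theta,H,\bar\Pi^0)\text{ is bad}\big)\le0.01+(S+1)\nu+\tau\le0.03.\tag{B.7}$$

*Step 2: $\bar\Pi^0$ says little about $\beta_v$.* For $\pi$ of length less than $S$, let $\iota(\pi,w)$ be the mutual information between $\beta_w$ and the next bit of $\Pi^0$, given $O$ and the event $\pi$. By (B.6), it does not change if we also condition on a value of $(\Theta,H)$. In particular, it is zero unless a lock holder sends the next bit.

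Given $(\Theta,H)$, each prefix determines whether $\bar\Pi^0$ ends there. It continues beyond $\pi$ only if $v\notin E(\pi)$. The chain rule therefore gives
$$\begin{aligned}I(\beta_v;\bar\Pi^0\mid\Theta,H,O)&\le\sum_\pi\mathbb P(\pi)\sum_{w\notin E(\pi)}\mathbb P(v=w\mid\pi)\,\iota(\pi,w)\\&\le\tau\sum_{w}I(\beta_w;\Pi^0\mid O)\ \le\ \tau I(\beta;\Pi^0\mid O)\ \le\ \tau S.\end{aligned}\tag{B.8}$$
The third inequality uses the independence of the bits $\beta_w$.

*Step 3: inserting the key changes little before the cut.* Fix $(\Theta,H)$, which fixes $v$, and fix $(O_w)_{w\ne v}$. The restrictions of $X_j^0$ and $Y_j^0$ to $[W]\setminus\{v\}$ are then independent. Let $Q_{00},Q_{10},Q_{01},Q_{11}$ be the laws of the cut transcript when the membership of $v$ in the two sets is prescribed by the subscripts.

The probability of any string factors into one term for each lock holder. Hence
$$Q_{00}(\pi)Q_{11}(\pi)=Q_{10}(\pi)Q_{01}(\pi).\tag{B.9}$$
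The conditional law of $\bar\Pi$ is $Q_{11}$. That of $\bar\Pi^0$ is $\frac12Q_{00}+\frac14Q_{10}+\frac14Q_{01}$.

Let $t_1=\mathrm{TV}(Q_{00},Q_{10})$, $t_2=\mathrm{TV}(Q_{00},Q_{01})$ and $t=t_1+t_2\le2$. Given $O_v=i$, Pinsker's inequality bounds the information between $\beta_v$ and $\bar\Pi^0$ from below by $t_i^2/2$. Thus (B.8) implies $\mathbb E[t_1^2+t_2^2]/4\le\tau S$, and so $\mathbb Et^2\le8\cdot10^{-6}$.

By (B.9),
$$\sum_\pi\sqrt{Q_{00}(\pi)Q_{11}(\pi)}=\sum_\pi\sqrt{Q_{10}(\pi)Q_{01}(\pi)}\ge1-\mathrm{TV}(Q_{10},Q_{01})\ge1-t.$$
The usual comparison of total variation and Hellinger distances now gives $\mathrm{TV}(Q_{00},Q_{11})\le\sqrt{2t}$. The conditional laws of $\bar\Pi$ and $\bar\Pi^0$ are therefore within $\sqrt{2t}+t/4\le2\sqrt t$. Averaging, the laws of $(\Theta,H,\bar\Pi)$ and $(\Theta,H,\bar\Pi^0)$ are within
$$2(8\cdot10^{-6})^{1/4}\le0.11.$$

With (B.7), the triple $(\Theta,H,\bar\Pi)$ is bad with probability at most $0.14$. If it is not bad and $\hat v_j(\Pi)=v$, then $v\in E(\bar\Pi)$ and $c_j\in\mathcal L(\bar\Pi)\subset\mathcal L_j$. Averaging over the initial conditioning gives $\mathbb P(c_j\in\mathcal L_j)\ge0.98-0.14\ge0.8$. ∎

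### B.5. Information about the codewords is expensive

**Lemma 4.** $I(c;\Pi\mid Z)\le\dfrac{nN}{100}+\dfrac{100S}{\sigma^2}$.

**Proof.** If $\sigma^2\le100$, this follows from $I(c;\Pi\mid Z)\le S$. Otherwise put $r^2=50/\sigma^2<1/2$ and $s_0=\sigma/\sqrt n$.

Fix a value of $Z$. Given $c$, the inputs $q_k=(q_{k1},\dots,q_{kN})$ of the crowd members are independent with law $\mathcal N(c,s_0^2I)$. Let $P_c$ be the resulting law of $\Pi$. For $\vartheta\in\mathbb R^{nN}$, let $P_\vartheta'$ be the law of the transcript when these inputs are instead independent with law $\mathcal N(\vartheta,(1-r^2)s_0^2I)$.

The crowd inputs that produce a given transcript $\pi$ form a product set. Applying Fact 2 to each factor and adding, we obtain, for a standard Gaussian vector $g$,
$$\mathbb E_g\ln P'_{c+rs_0g}(\pi)\ge\frac{\ln P_c(\pi)}{1-r^2}.$$
The entropy of $P_c$ is at most $S$. Hence
$$\mathbb E_g\,\mathrm{KL}(P_c\,\|\,P'_{c+rs_0g})\le\frac{r^2}{1-r^2}S\le2r^2S.\tag{B.10}$$

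Compare two laws of a pair $(\vartheta,\pi)$. In the first, $\vartheta\sim\mathcal N(c,r^2s_0^2I)$ and $\pi\sim P_c$ independently. In the second, $\vartheta\sim\mathcal N(0,r^2s_0^2I)$ and $\pi\sim P'_\vartheta$. The marginal $Q$ of $\pi$ under the second law does not depend on $c$. Data processing, the chain rule and (B.10) give
$$\mathrm{KL}(P_c\,\|\,Q)\le\frac{\|c\|^2}{2r^2s_0^2}+2r^2S=\frac{nN}{100}+\frac{100S}{\sigma^2},$$
since $\|c\|^2=N$. For any distribution of $c$, the mutual information is at most $\mathbb E_c\mathrm{KL}(P_c\|Q)$. Averaging over $Z$ completes the proof. ∎

### B.6. Completion of the proof

The variable $Z$ is a function of the keys and of the variables $H_j,O_{jw},\beta_{jw}$, and the latter are jointly independent of $c$. Hence $I(c;Z)\le N\ln W$. The entropy of $c$ given $Z$ is thus at least $N(\ln|\mathcal C|-\ln W)$.

Since $S\le d^3$, Lemma 3 gives $2|\mathcal L_j|\le d^{13}$. By Fano's inequality for lists, the entropy of $c_j$ given $(\Pi,Z)$ is at most $13\ln d+0.2\ln|\mathcal C|$. Using $W\le d^7$, $\ln|\mathcal C|\ge n/8$ and (B.2), we obtain
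$$I(c;\Pi\mid Z)\ge N\big(0.8\ln|\mathcal C|-20\ln d\big)\ge\frac{nN}{20}.$$
Together with Lemma 4, this yields
$$S\ge\frac{nN\sigma^2}{2500}\ge10^{-9}dNJ.$$
This is (B.1), and Theorem 2 follows. ∎

## Appendix C. Proof of Theorem 3

**Proof.** *Upper bound.* By (A.2), the output $x^{\rm out}=0$ has error at most $3\rho\Delta$. Combining this with Theorem 1, for $l=1$ and $b\to\infty$, gives $\mathcal E(S)\le32\Psi(S)$.

*Lower bound.* Put
$$\psi_0=\min\{\rho\Delta,\delta^2M^2\},\qquad\psi_1=\min\{\rho\Delta,M\sqrt{\rho\Delta d/S}\},$$
so that $\Psi(S)\le\psi_0+\psi_1$.

We first show $\mathcal E(S)\ge\psi_0/2$ by the indistinguishability argument of [4]. We may assume $B\ge1$. Let $g=\sqrt{\psi_0}$ and $a=g/\rho$, and let $x_1$ denote the first coordinate. Give $B$ workers the cost $(R/B)g|x_1-a|$, another $B$ workers the cost $(R/B)g|x_1+a|$, and the rest the cost zero. Let everyone follow the protocol.

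Either group may be the Byzantine one. Accordingly, $F$ is $g|x_1+a|$ or $g|x_1-a|$. Assumptions 1–3 hold in both cases, and the output has the same distribution. The gradient norms of the two envelopes are $\min\{g,2\rho|x_1\pm a|\}$, and at every point at least one of them equals $g$. Hence one case has error at least $g^2/2$.

If $\psi_1\le\psi_0$, this proves $\mathcal E(S)\ge\Psi(S)/4$.

Suppose that $\psi_1>\psi_0$. Then $\psi_0=\delta^2M^2$ and $\Psi(S)\le2\psi_1$. Each of the hypotheses $B\ge\sqrt K$ and $\Psi(S)\ge M^2/K$ now implies $\psi_1\ge M^2/(2K)$.

Set $\epsilon^2=\kappa_1\psi_1/8$. Then $M^2/\epsilon^2\le16K/\kappa_1$, so the conditions of Theorem 2 hold for a large enough absolute constant $\kappa_2$. Since $R\ge K/2$, we also have $\min\{R,M^2/\epsilon^2\}\ge M^2/(4\psi_1)$. A protocol with budget $S$ and error at most $\epsilon^2$ would therefore satisfy
$$S\ge\kappa_1d\cdot\frac{\rho\Delta}{\epsilon^2}\cdot\frac{M^2}{4\psi_1}=\frac{2d\rho\Delta M^2}{\psi_1^2}\ge2S,$$
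which is impossible. Hence $\mathcal E(S)\ge\epsilon^2\ge\kappa_1\Psi(S)/16$. ∎
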